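\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\qD}{\mathcal{D}^{\gamma}_{M,N}}
\newcommand{\RM}{\mathcal{R}_M}
\newcommand{\RN}{\mathcal{R}_N}

\title{A Short Proof for Online Matrix Completion with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the regret and mistake bounds of Herbster, Pasteris and Tse for online binary matrix completion with side information. Both bounds follow from one inequality, obtained by estimating the trace of the weight matrix from above and from below. The only matrix analysis required is the spectral theorem and the power series of the exponential. In particular, we use neither the Golden--Thompson inequality, nor the quantum relative entropy, nor a surrogate loss. With the original tuning we recover the mistake bound $3.6\,\Dh\log(m+n)/\gamma^2$, and we obtain a regret bound that is smaller than the original by a factor of four.
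\end{abstract}

\section{Introduction}
We revisit the analysis of online binary matrix completion with \emph{side information}. On each trial a learner is shown a position in an $m\times n$ matrix, guesses its sign, and is then told the answer. The rows might be viewers and the columns movies, for example. Before the first trial the learner is given two positive definite matrices, which describe which rows and which columns are expected to behave alike.

The main theorem of Herbster, Pasteris and Tse~\cite[Theorem 1]{HPT} concerns a matrix exponentiated gradient algorithm for this problem. It gives an expected regret of $\mathcal{O}(\sqrt{\mathcal{D}\log(m+n)T}/\gamma)$ over $T$ trials, and $\mathcal{O}(\mathcal{D}\log(m+n)/\gamma^2)$ mistakes in the realizable case. Here $\gamma$ is a margin, and the \emph{quasi-dimension} $\mathcal{D}$ is small when the side information fits the comparator matrix. The original proof runs through twenty lemmas and an auxiliary theorem. It tracks the quantum relative entropy twice, once for each bound, and both times it invokes the Golden--Thompson inequality.

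In this work, we prove the same theorem (Theorem~\ref{thm:main} below) from two lemmas, both of which are proved in full. Three observations make this possible.

First, \emph{the updates have rank one}. We need to compare $e^{A+rX}$ with $e^{A+rI}=e^re^A$, where $X=xx^\top$ and $\|x\|\le1$. The exponential does not preserve the semidefinite order, but it plainly preserves the \emph{entrywise} order on matrices with nonnegative entries. When $X$ has rank one, there is a basis in which the comparison is of this second kind. This removes the need for Golden--Thompson.

Second, \emph{the trace is a sufficient potential}. The comparator then enters only once, after the last trial, through a bound on one eigenvalue. This removes the relative entropy, together with its nonnegativity and the estimates of its initial value.

Third, \emph{the learner's real-valued score may be clipped in the analysis}. The weights are not normalized, so the score may be large, and it multiplies the second-order term of the usual Taylor expansion. In~\cite{HPT} this term is charged to the hinge loss, the resulting inequality is solved for that loss, and the outcome is converted to the 0-1 loss. However, an update on a large score is always a demotion, and the larger the score, the larger the guaranteed fall in the trace. We may therefore clip the score \emph{before} expanding. After clipping to $[-\gamma,\gamma]$, the first-order term is exactly the expected 0-1 regret, up to scale. After clipping to $\{0\}$, the same calculation gives the mistake bound.

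After a review of earlier work, Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the algorithm and the theorem. The complete proof is in Appendix~\ref{app:proof}.

\subsection*{Related literature}
The matrix exponentiated gradient algorithm is due to~\cite{TRW}. It was applied to matrix completion without side information in~\cite{HKS} for regret and in~\cite{HPP} for mistakes. The regret analysis of~\cite{HPT} adapts the vector analysis of~\cite{Sabato}. We know of no proof of the theorem of~\cite{HPT} other than the original. The authors of~\cite{LMHT} later removed the logarithm from the mistake bound by means of a different algorithm, which solves a log-determinant program at each update. Their analysis establishes strong convexity through entropy and total variation estimates for Gaussians, and it does not apply to the algorithm studied here.

Several of our ingredients are borrowed. The embedding~\eqref{eq:Z} of the comparator is that of~\cite{HPT}, and the constant $1/(3-e)$ already appears in~\cite{HPP,HPT}. Playing the total weight against the largest weight is Littlestone's argument for Winnow~\cite{Littlestone}. Its matrix form is the standard analysis of matrix multiplicative weights~\cite{AK}, which relies on Golden--Thompson, as does the recent potential framework of~\cite{GLWZ}. For normalized weights, one may instead bound the Hessian of $\log\tr\exp$~\cite{Nesterov}. Clipping is a familiar device in online learning. Close in spirit to our use of it are the constraint reduction of~\cite{CO} and the analysis of~\cite{vdH}, where the gap between a surrogate and the 0-1 loss pays for second-order terms.

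The inequality in Lemma~\ref{lem:rankone} is itself known: it follows from Golden--Thompson and~\cite[Lemma 2.1]{TRW}, and is obtained in this way in~\cite{HPT}. See~\cite{FT} for the classical proofs of Golden--Thompson and~\cite{KM} for a recent proof of a stronger statement. That $\tr e^{A+rX}$ is tractable when $X$ is diagonal and $A$ has nonnegative off-diagonal entries is familiar from work on the Bessis--Moussa--Villani conjecture, see for example~\cite{Moussa}. We have not seen this idea used to analyze an online algorithm. Our contribution is the direct proof of Lemma~\ref{lem:rankone} and the reduction of both bounds to Lemma~\ref{lem:main}.

\section{Preliminaries}\label{sec:prelim}
Our definitions are those of~\cite{HPT}. We write $[m]:=\{1,\ldots,m\}$, and $[\textsc{pred}]\in\{0,1\}$ for the truth value of a predicate. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\mathbf{e}^i$ is the $i$th coordinate vector, and $P_i$ is the $i$th row of a matrix $P$. Stacking $P$ on top of $Q$ gives $[P;Q]$. The value of $\sign(0)$ is fixed arbitrarily. The squared radius of a positive definite matrix $M$ is $\RM:=\max_i (M^{-1})_{ii}$.

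For $U\in\{-1,1\}^{m\times n}$, let $\SP^1(U)$ be the set of real matrices $V$ with $U_{ij}V_{ij}\ge1$ for all $i,j$. The \emph{max-norm} and the \emph{margin complexity} are
\[
\|V\|_{\max}:=\min_{PQ^\top=V}\ \max_{i,j}\|P_i\|\,\|Q_j\|\,,\qquad
\mc(U):=\min_{V\in\SP^1(U)}\|V\|_{\max}\,.
\]
Given positive definite $M\in\mathbb{R}^{m\times m}$ and $N\in\mathbb{R}^{n\times n}$, the \emph{quasi-dimension} of $V\in\mathbb{R}^{m\times n}$ at margin $\gamma$ is
\begin{equation}\label{eq:qd}
\qD(V):=\min_{PQ^\top=\gamma V}\ \RM\tr(P^\top MP)+\RN\tr(Q^\top NQ)\,.
\end{equation}
In~\eqref{eq:qd}, the matrices $P$ and $Q$ have rows of unit norm and any common number of columns. The value is $+\infty$ if there is no such factorization. Otherwise the minimum is attained, because the objective is a continuous function of the Gram matrix of the $m+n$ rows, which ranges over a compact set. The same holds for the further minimum over $V\in\SP^1(U)$.

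\section{Transductive Matrix Completion}\label{sec:main}
Algorithm~\ref{alg:main} is the transductive algorithm of~\cite{HPT}. We denote by $\mathbb{M}:=\{t\in[T]:\hat y_t\ne y_t\}$ the set of trials with a mistake, and by $\mathbb{U}$ the set of trials with an update.

\begin{algorithm}[h]
\caption{Matrix exponentiated gradient with side information~\cite{HPT}.}\label{alg:main}
\textbf{Parameters:} $\eta>0$, $\Dh\ge1$, $\gamma\in(0,1]$, positive definite $M\in\mathbb{R}^{m\times m}$ and $N\in\mathbb{R}^{n\times n}$ with $m+n\ge3$, and a mode: non-conservative ($\theta:=\gamma$) or conservative ($\theta:=0$).

\textbf{Initialization:} $W^1:=\frac{\Dh}{m+n}I$, of size $(m+n)\times(m+n)$.

\textbf{For} $t=1,\ldots,T$
\begin{itemize}
\item Given $(i_t,j_t)\in[m]\times[n]$, set
\[
x^t:=\left[\frac{M^{-1/2}\mathbf{e}^{i_t}}{\sqrt{2\RM}};\frac{N^{-1/2}\mathbf{e}^{j_t}}{\sqrt{2\RN}}\right],\qquad
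X^t:=x^t(x^t)^\top,\qquad \bar y_t:=\tr(W^tX^t)-1\,.
\]
\item Draw $Y_t$ uniformly from $[-\theta,\theta]$ and predict $\hat y_t:=\sign(\bar y_t-Y_t)$.
\item Observe $y_t\in\{-1,1\}$.
\item If $y_t\bar y_t<\gamma$ (non-conservative), or if $\hat y_t\neq y_t$ (conservative), update
\[
W^{t+1}:=\exp\left(\log W^t+\eta y_tX^t\right).
\]
Otherwise keep $W^{t+1}:=W^t$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $U\in\{-1,1\}^{m\times n}$, and run Algorithm~\ref{alg:main} on any sequence of $T\ge1$ trials.

With \textbf{non-conservative} updates, if $\|U\|_{\max}\le1/\gamma$, $\Dh\ge\qD(U)$ and $\eta=\sqrt{\Dh\log(m+n)/(2T)}$, then
\begin{equation}\label{eq:regret}
\mathbb{E}|\mathbb{M}|-\sum_{t\in[T]}[y_t\ne U_{i_tj_t}]\le\sqrt{2\,\frac{\Dh}{\gamma^2}\log(m+n)\,T}\,.
\end{equation}

With \textbf{conservative} updates, if $\mc(U)\le1/\gamma$, $\Dh\ge\min_{V\in\SP^1(U)}\qD(V)$, $\eta=\gamma$, and $y_t=U_{i_tj_t}$ for all $t\in\mathbb{M}$ (the \textbf{realizable} case), then
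\begin{equation}\label{eq:mistakes}
|\mathbb{M}|\le\frac{1}{3-e}\,\frac{\Dh}{\gamma^2}\log(m+n)\le3.6\,\frac{\Dh}{\gamma^2}\log(m+n)\,.
\end{equation}
\end{theorem}

This is~\cite[Theorem 1]{HPT}, except that there the right-hand side of~\eqref{eq:regret} carries an additional factor of $4$. The applications in that paper, to latent block structure and to the inductive setting, are unaffected by the change of proof.

One detail concerns ties. The pseudocode of~\cite{HPT} writes the conservative test as $y_t\bar y_t<0$, whereas the proof given there updates on every mistake. The two rules differ only when $\bar y_t=0$, and we have followed the proof. This reading is necessary. If $M$ and $N$ are identity matrices and $\Dh=m+n$, then the strict test leaves $W^t=I$ and $\bar y_t=0$ forever, so a constant matrix $U$ can force a mistake on every trial. If the strict test is kept, then our argument gives~\eqref{eq:mistakes} for the number of updates, that is, for the mistakes with $\bar y_t\neq0$.

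\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Subsection~\ref{app:lemmas} establishes one inequality that holds in both modes. We specialize it to obtain~\eqref{eq:regret} in Subsection~\ref{app:regret} and~\eqref{eq:mistakes} in Subsection~\ref{app:real}.

\subsection{Preliminaries for Proof}\label{app:lemmas}
We begin with the effect of a single update on the trace.

\begin{lemma}\label{lem:rankone}
Let $A$ be a real symmetric matrix, let $X=xx^\top$ with $0<\|x\|\le1$, and let $s\in\mathbb{R}$. Then
\[
\tr e^{A+sX}-\tr e^A\le(e^s-1)\tr(e^AX)\,.
\]
\end{lemma}
\begin{proof}
Extend $v_1:=x/\|x\|$ to an orthonormal basis by vectors $v_2,v_3,\ldots$ that diagonalize the quadratic form of $A$ on $x^\perp$, and choose their signs so that $v_1^\top Av_j\ge0$ for $j\ge2$. In this basis $X=\operatorname{diag}(\|x\|^2,0,\ldots,0)$, and the off-diagonal entries of $A$ are nonnegative. Adding $aI$ to $A$ multiplies both sides of the claim by $e^a$, so we may assume that the diagonal entries of $A$ are at least $|s|$.

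For $|r|\le|s|$, the matrices $A+rX$ and $A+rI$ now have nonnegative entries. The first is entrywise at most the second if $r\ge0$, and at least the second if $r\le0$. The same then holds for their powers, and hence for their exponentials $e^{A+rX}$ and $e^re^A$. Comparing $(1,1)$ entries gives
\[
\tr(e^{A+rX}X)\le e^r\tr(e^AX)\quad\text{for }r\ge0\,,\qquad\text{and the reverse for }r\le0\,.
\]
The left-hand side is $\frac{d}{dr}\tr e^{A+rX}$, by termwise differentiation and cyclicity of the trace. Integrating from $0$ to $s$ proves the claim for either sign of $s$.
\end{proof}

Let $c_t:=\max(-\theta,\min(\theta,\bar y_t))$ be the score clipped to $[-\theta,\theta]$.

\begin{lemma}\label{lem:main}
If $\eta\le1$ and $V\in\mathbb{R}^{m\times n}$ satisfies $\qD(V)\le\Dh$, then in either mode
\[
\sum_{t\in\mathbb{U}}y_t(\gamma V_{i_tj_t}-c_t)\le\frac{\Dh\log(m+n)}{\eta}+(e-2)(1+\theta)\,\eta\,|\mathbb{U}|\,.
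\]
\end{lemma}
\begin{proof}
We bound $\tr W^{T+1}-\tr W^1$ from both sides, where $\tr W^1=\Dh$.

\emph{Upper bound.} Let $t\in\mathbb{U}$. Then $y_t\bar y_t\le\theta$, and hence $y_t\bar y_t\le y_tc_t$. Also $0<\|x^t\|^2\le\frac12+\frac12$, by the definition of $\RM$ and $\RN$. Thus
\begin{align}
\tr W^{t+1}-\tr W^t&\le(e^{\eta y_t}-1)(1+\bar y_t)\notag\\
&\le(e^{\eta y_t}-1)(1+c_t)\notag\\
&\le\eta y_t(1+c_t)+(e-2)(1+\theta)\eta^2\,.\label{eq:upper}
\end{align}
The first line is Lemma~\ref{lem:rankone} with $A=\log W^t$. The second holds because $e^{\eta y_t}-1$ has the sign of $y_t$. The third uses $0\le1+c_t\le1+\theta$ and the bound $e^s-1-s\le s^2\sum_{k\ge2}1/k!=(e-2)s^2$ for $|s|\le1$.

\emph{Lower bound.} Let $P,Q$ attain the minimum in~\eqref{eq:qd}, and set
\begin{equation}\label{eq:Z}
Z:=\left[\sqrt{\RM}\,M^{1/2}P\,;\ \sqrt{\RN}\,N^{1/2}Q\right].
\end{equation}
Then $\tr(Z^\top Z)=\qD(V)\le\Dh$ and $(x^t)^\top Z=(P_{i_t}+Q_{j_t})/\sqrt2$. Since the rows of $P$ and $Q$ are unit vectors,
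\[
\tr(Z^\top X^tZ)=\tfrac12\|P_{i_t}+Q_{j_t}\|^2=1+\gamma V_{i_tj_t}\,.
\]
Put $S:=\eta\sum_{t\in\mathbb{U}}y_tX^t$, so that $W^{T+1}=\frac{\Dh}{m+n}e^S$. Every eigenvalue $\lambda$ of $S$ satisfies
\[
1+\lambda-\log(m+n)\le\frac{e^{\lambda}}{m+n}\le\frac{\tr W^{T+1}}{\Dh}\,,
\]
where the first step is $1+u\le e^u$. So the eigenvalues of $S$ are at most $\mu:=\tr(W^{T+1})/\Dh-1+\log(m+n)$, and $\mu\ge0$ because $m+n\ge3$. Therefore
\begin{equation}\label{eq:lower}
\eta\sum_{t\in\mathbb{U}}y_t(1+\gamma V_{i_tj_t})=\tr(Z^\top SZ)\le\mu\Dh=\tr W^{T+1}-\tr W^1+\Dh\log(m+n)\,.
\end{equation}

Now sum~\eqref{eq:upper} over $t\in\mathbb{U}$ and substitute the result into~\eqref{eq:lower}. The term $\eta\sum_{t\in\mathbb{U}}y_t$ cancels, and dividing by $\eta$ gives the lemma.
\end{proof}

\subsection{Proof for the Regret Statement}\label{app:regret}
Here $\theta=\gamma$ and $\Dh\log(m+n)=2\eta^2T$, so the right-hand side of~\eqref{eq:regret} equals $2\eta T/\gamma$. The regret never exceeds $T$, so we may assume that $\eta\le1$.

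The scores do not depend on the random draws, and $\hat y_t=1$ with probability $(\gamma+c_t)/(2\gamma)$. Thus $\mathbb{E}\hat y_t=c_t/\gamma$. As $[y\ne z]=(1-yz)/2$ for $y,z\in\{-1,1\}$, we have
\[
\mathbb{E}|\mathbb{M}|-\sum_{t\in[T]}[y_t\ne U_{i_tj_t}]=\frac1{2\gamma}\sum_{t\in[T]}y_t(\gamma U_{i_tj_t}-c_t)\,.
\]
If $t\notin\mathbb{U}$, then $y_tc_t=\gamma$ and the summand on the right is at most $0$. To the remaining terms we apply Lemma~\ref{lem:main} with $V=U$. Since $(e-2)(1+\gamma)\le2$ and $|\mathbb{U}|\le T$, the regret is at most $(2\eta T+2\eta T)/(2\gamma)=2\eta T/\gamma$. This proves~\eqref{eq:regret}. \hfill$\blacksquare$

\subsection{Proof for the Realizable Case}\label{app:real}
Here $\theta=0$, $c_t=0$, $\mathbb{U}=\mathbb{M}$ and $\eta=\gamma\le1$. Choose $V\in\SP^1(U)$ with $\qD(V)\le\Dh$. For $t\in\mathbb{M}$ we have $y_tV_{i_tj_t}=U_{i_tj_t}V_{i_tj_t}\ge1$, so Lemma~\ref{lem:main} gives
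\[
\gamma|\mathbb{M}|\le\frac{\Dh\log(m+n)}{\gamma}+(e-2)\gamma|\mathbb{M}|\,.
\]
Rearranging, and noting that $1/(3-e)<3.6$, proves~\eqref{eq:mistakes}. \hfill$\blacksquare$

\end{document}
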